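# SUPREMALS OUTSIDE THE CLOSURE OF A SET IN INFINITE-DIMENSIONAL VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

In finite dimension, every supremal of a set with respect to a closed pointed convex cone lies in the closure of the set. We show that this fails in every infinite-dimensional linear topological space, for every such cone with nonempty interior. Section 1 contains a decomposition lemma for sequences, and Section 2 the construction. Section 3 treats these cones in Banach spaces. The property holds for all cone-convex sets exactly when the cone has a weakly compact base. If the cone has a base, it holds for all convex sets bounded from above exactly when order intervals are weakly compact. The last section shows that the assumption of a base cannot be omitted.

## 0. INTRODUCTION

In the duality theory of Tran Quoc Chien [7], the optimal value of a vector program with value set $A$ is $\operatorname{Sup}A$, the set of maximal points of the closure of $A-Y_+$. Such a point is almost dominated by feasible values, but the definition does not place it near them. Lemma 1.9 of [7] does so: if $\dim Y<\infty$, $Y_+$ is closed and the algebraic closure $\operatorname{lin}A$ equals $\bar A$, then

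$$\operatorname{Sup}A\subset\bar A. \tag{$*$}$$

For the same spaces and cones, Proposition 1.15 of [7] adds that every point of a set bounded from above is dominated by a supremal.

The abstract duality scheme of [7] has no restriction on the dimension, so it is natural to ask whether a suitable infinite-dimensional cone preserves $(*)$. All our cones are closed, convex and pointed. A cone is *solid* if it has interior points. We prove the following.

**(A)** For every solid cone in an infinite-dimensional linear topological space, $(*)$ fails for some countable, closed, order bounded set (Theorem 2.3).

**(B)** For a solid cone in a Banach space, $(*)$ holds for all $A$ with $A-Y_+$ convex if and only if the cone has a weakly compact base (Theorem 3.8).

**(C)** For a solid cone with a base in a Banach space, $(*)$ holds for all convex sets bounded from above if and only if order intervals are weakly compact (Theorem 3.6).

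**(D)** Without a base, (C) is false. In a Banach lattice the exact condition is $\sigma$-order continuity of the norm (Theorem 4.1). Moreover, every space with a solid cone embeds in an ordered Banach space where each supremal of each set is a weak limit of points of the set (Theorem 4.3).

The sufficiency of the compactness conditions follows from familiar arguments, see [7], Borwein [4] and Dieudonné [9]. Our contribution is their necessity, together with (D).

The closest work known to us concerns other properties or particular cones. Casini and Miglierina [6] characterize reflexivity through bases of cones. Daniilidis, De Bernardi and Miglierina [8] limit the Arrow–Barankin–Blackwell theorem by a weakly compact convex set in $\ell_2$ with an isolated maximal point. For the cone $\{(t,x):t\ge\|x\|\}$, failure of $(*)$ is related to the classical nonexistence of nearest points, see [5]. For an arbitrary cone, the difficulty is to make the missing point maximal without knowing anything about the faces of the cone. We use an exhaustion modelled on the Yosida–Hewitt decomposition [11], with no lattice operations.

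## 1. SUPREMALS AND SINGULAR SEQUENCES

**1.1. Basic assumptions.** Unless stated otherwise, $Y$ is a real normed space ordered by a closed convex cone $Y_+\ne\{0\}$ with $Y_+\cap(-Y_+)=\{0\}$. We put $Y_{++}=Y_+\setminus\{0\}$, and $Y_+^*$ is the cone of continuous positive functionals. By separation, $y\ge0$ if and only if $\omega(y)\ge0$ for all $\omega\in Y_+^*$.

**1.2. Notations.** $\operatorname{Max}A$ is the set of maximal elements of $A$, and

$$\operatorname{Sup}A=\operatorname{Max}\overline{A-Y_+}.$$

Clearly $\operatorname{Sup}A=\operatorname{Sup}\bar A$ and $A\cap\operatorname{Sup}A\subset\operatorname{Max}A$. A supremal outside $\bar A$ is called *detached*. The set $\operatorname{Sup}A$ is *sup-stable* if each $a\in A$ satisfies $a\le s$ for some $s\in\operatorname{Sup}A$.

A set is *order bounded* if it lies in an interval $[u,v]=\{y:u\le y\le v\}$. A set $A$ is *cone-convex* if $A-Y_+$ is convex. Value sets of concave vector programs are cone-convex.

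A *base* is a set $\{c\in Y_+:\phi(c)=1\}$, where $\phi\in Y_+^*$ is positive on $Y_{++}$. The cone is *regular* if every increasing sequence bounded from above converges.

**1.3. Remark.** Let $Y$ be a linear topological space with a cone as in 1.1, and let $e\in\operatorname{int}Y_+$. Since $y-\varepsilon e+Y_+$ is a neighbourhood of $y$,

$$\overline{A-Y_+}=\{y:\ y-\varepsilon e\in A-Y_+\ \ \forall\varepsilon>0\}=\operatorname{lin}(A-Y_+). \tag{1}$$

Thus our supremals are those of [7], and they are the same for all vector topologies in which $e$ is interior to $Y_+$.

One such topology is given by the *order unit norm*, whose closed unit ball is $[-e,e]$. This norm is continuous on $Y$ and increasing on $Y_+$, and $Y_+$ is closed for it. We use the following facts about it, see [1, Ch. II, §1]. The set of *states* $K=\{\omega\in Y_+^*:\omega(e)=1\}$ is weak\* compact, and the dual unit ball is $\operatorname{conv}(K\cup-K)$. If the norm is complete, every weak\* continuous affine function on $K$ is the evaluation at a point of $Y$.

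We first record what the compactness argument of [7] yields.

**1.4. Proposition.** Inclusion $(*)$ holds in each of the following cases:

(i) $\{c\in Y_+:\|c\|\le1\}$ is compact;

(ii) $Y_+$ has a weakly compact base and $A$ is cone-convex.

Proof. Let $\phi$ be the norm in case (i), and the functional defining the base in case (ii). After a translation, let $0\in\operatorname{Sup}A$. Choose $a_n\in A$ and $c_n\in Y_+$ with $a_n-c_n\to0$.

Suppose that $\phi(c_n)\ge\theta>0$ along a subsequence. The points $a_n-c_n+\theta c_n/\phi(c_n)$ belong to $A-Y_+$. They have a cluster point $d\in Y_{++}$, in norm in case (i) and weakly in case (ii). In both cases $d\in\overline{A-Y_+}$, contrary to the maximality of $0$. Hence $\phi(c_n)\to0$. This gives $c_n\to0$ and $a_n\to0$. ∎

**1.5. Definition.** Put $\delta(y)=\operatorname{dist}(y,Y_+)$. A point $d$ is a *minorant* of a sequence $(x_n)$ if $\delta(x_n-d)\to0$.

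A sequence $(z_n)$ is a *refinement* of $(x_n)$ if $z_n\in\{x_k:k\ge n\}$ for all $n$. It is a *convex refinement* if $z_n\in\operatorname{conv}\{x_k:k\ge n\}$ for all $n$.

A sequence is *singular* (resp. *convexly singular*) if $0$ is a minorant of it and none of its refinements (resp. convex refinements) has a minorant in $Y_{++}$.

The function $\delta$ is sublinear, 1-Lipschitz and decreasing with respect to the order. The following facts are immediate.

- A point lies in $\overline{A-Y_+}$ if and only if it is a minorant of a sequence in $A$.
- If $d$ is a minorant of $(x_n)$, then $\omega(d)\le\liminf\omega(x_n)$ for $\omega\in Y_+^*$. If also $x_n\le u$ for large $n$, then $d\le u$.
- Both kinds of refinement are transitive and preserve minorants.
- Both kinds of singularity survive the deletion of finitely many terms and the addition of a null sequence.

**1.6. Lemma.** (Decomposition.) Suppose that $\nu:Y_+\to[0,\infty)$ is positive on $Y_{++}$ and that

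$$d_i\in Y_+,\quad \sum_i\omega(d_i)<\infty\ \ \forall\omega\in Y_+^*\quad\Longrightarrow\quad\nu(d_i)\to0. \tag{2}$$

Let $(x_n)$ be a bounded sequence in $Y_+$. Then there are a refinement (resp. convex refinement) $(z_n)$ and minorants $0\le s_1\le s_2\le\cdots$ of $(z_n)$ such that $(z_n-s_n)$ is singular (resp. convexly singular).

Proof. Below, "refinement" means the kind under consideration. Start with $x^0=(x_n)$ and $s_0=0$. Given a sequence $x^i$ with minorant $s_i$, call $d\in Y_+$ *admissible* if $s_i+d$ is a minorant of some refinement of $x^i$. The point $0$ is admissible. Put

$$\rho_i=\sup\{\min(1,\nu(d)):d\text{ admissible}\}.$$

Choose an admissible $d_{i+1}$ with $\nu(d_{i+1})\ge\rho_i/2$. Let $x^{i+1}$ be a corresponding refinement, and put $s_{i+1}=s_i+d_{i+1}$. For $\omega\in Y_+^*$ we have $\omega(s_i)\le\|\omega\|\sup_n\|x_n\|$. Hence $\rho_i\to0$ by (2).

Choose $n_j\ge j$ such that $z_j=x^j_{n_j}$ satisfies $\delta(z_j-s_j)<1/j$. Then $0$ is a minorant of $(z_j-s_j)$. From its $i$-th term on, $(z_j)$ agrees with a refinement of $x^i$. So it is a refinement of $x^0$, and each $s_i$ is a minorant of it.

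Let $d\in Y_+$ be a minorant of a refinement $b_n=\sum_{j\ge n}\lambda_{nj}(z_j-s_j)$. For $n\ge i$ we have

$$b_n+s_i\le\sum_{j\ge n}\lambda_{nj}z_j.$$

Thus $d$ is admissible at step $i$. Consequently $\min(1,\nu(d))\le\rho_i$ for all $i$, and $d=0$. ∎

## 2. ARBITRARY SETS

**2.1. Lemma.** If $\{c\in Y_+:\|c\|\le1\}$ is not totally bounded, then $Y_+$ contains a singular sequence of unit vectors.

Proof. Suppose first that there are unit vectors $c_n\in Y_+$ with $\omega(c_n)\to0$ for all $\omega\in Y_+^*$. Every minorant $d$ of a refinement satisfies $\omega(d)\le0$ for all these $\omega$, so $d\le0$. Hence $(c_n)$ is singular.

In the remaining case, every sequence in $Y_+$ on which all $\omega\in Y_+^*$ tend to zero is norm null. Therefore (2) holds for $\nu=\|\cdot\|$. Apply Lemma 1.6, with ordinary refinements, to a bounded sequence $(x_n)$ in $Y_+$ with $\inf_{m\ne n}\|x_m-x_n\|>0$.

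For every $\omega\in Y_+^*$, the sequence $\omega(s_n)$ is increasing and bounded. It follows that $s_{m_n}-s_n\to0$ whenever $m_n\ge n$. Thus $(s_n)$ is a Cauchy sequence, whereas $(z_n)$ has no Cauchy subsequence. Hence $\liminf\|z_n-s_n\|>0$.

After adding a null sequence and deleting finitely many terms, we obtain a singular sequence $c'_n\in Y_+$ with $\|c'_n\|\ge\theta>0$. The vectors $c_n=c'_n/\|c'_n\|$ satisfy $0\le c_n\le c'_n/\theta$, so they too form a singular sequence. ∎

**2.2. Proposition.** Under the assumption of Lemma 2.1, the unit sphere contains a countable closed set $A$ with $0\in\operatorname{Sup}A$.

Proof. Take $(c_n)$ from Lemma 2.1. We have $\operatorname{dist}(c_n,Y\setminus Y_+)\to0$, since otherwise every sufficiently small element of $Y_{++}$ would be a minorant of a subsequence. So there are unit vectors $a_n\notin Y_+$ with $a_n-c_n\to0$. Put $A=\{a_n:n\ge1\}$.

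A limit of a subsequence of $(a_n)$ would be a minorant of it belonging to $Y_{++}$. There is no such limit, and so $A$ is closed.

Since $\delta(a_n)\to0$, we have $0\in\overline{A-Y_+}$. Let $d\in Y_+\cap\overline{A-Y_+}$. Then $\inf_n\delta(a_n-d)=0$, while $\delta(a_n-d)\ge\delta(a_n)>0$ for each $n$. Thus $d$ is a minorant of a subsequence of $(a_n)$, and $d=0$. ∎

We can now show that the assumption of finite dimension in Lemma 1.9 of [7] is necessary for each individual solid cone.

**2.3. Theorem.** (Arbitrary Sets.)

(i) Let $Y$ be an infinite-dimensional linear topological space with a closed, convex, pointed, solid cone. Then some countable order bounded set $A$ with $A=\operatorname{lin}A=\bar A$ has a detached supremal.

(ii) Let $Y$ be a Banach space with a cone as in 1.1, solid or not. Then $(*)$ holds for all $A$ if and only if $\{c\in Y_+:\|c\|\le1\}$ is compact.

Proof. (i) Use the order unit norm. The positive part $[0,e]$ of its unit ball is itself a ball of radius $1/2$, so it is not totally bounded. Proposition 2.2 gives a norm closed set $A\subset[-e,e]$ with $0\in\operatorname{Sup}A\setminus A$. By Remark 1.3, $A$ is closed in the original topology and has the same supremals there.

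(ii) Combine Propositions 1.4 and 2.2. ∎

## 3. CONVEX AND CONE-CONVEX SETS

The convex hull of the set in Proposition 2.2 may accumulate at $0$, and it may contain points dominating $0$. The next lemma gives conditions excluding both.

**3.1. Lemma.** Let $(r_n)$ be convexly singular with $0\notin\overline{\operatorname{conv}}\{r_n\}$. Suppose that $\omega\in Y_+^*$ and $w\in Y_+$ satisfy $\omega(w)=1$ and $\omega(r_n)\to0$. Then $0$ is a detached supremal of a closed convex set. This set is order bounded if $(r_n)$ is.

Proof. Put $a_n=r_n-(\omega(r_n)+1/n)w$, so that $a_n-r_n\to0$ and $\omega(a_n)=-1/n$. For large $n_0$, the set $A=\overline{\operatorname{conv}}\{a_n:n\ge n_0\}$ omits $0$. It is order bounded if $(r_n)$ is, and $0\in\overline{A-Y_+}$.

Let $d\in Y_+\cap\overline{A-Y_+}$. It is a minorant of a sequence of finite convex combinations $b_m=\sum_n\lambda_{mn}a_n$. From $0\le\omega(d)\le\liminf\omega(b_m)$ we get $\sum_n\lambda_{mn}/n\to0$. Hence $\lambda_{mn}\to0$ as $m\to\infty$, for each $n$.

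Fix $N$ and put $\mu_m=\sum_{n\ge N}\lambda_{mn}$, so that $\mu_m\to1$. For large $m$ let $b'_m=\mu_m^{-1}\sum_{n\ge N}\lambda_{mn}a_n$. Then

$$\mu_m\,\delta(b'_m-d)\le\delta(b_m-d)+\sum_{n<N}\lambda_{mn}\|a_n-d\|\longrightarrow0.$$

As $N$ is arbitrary, $d$ is a minorant of a convex refinement of $(a_n)$. Therefore $d=0$. ∎

**3.2. Assumption.** In the rest of this section $Y$ is a Banach space and $e\in\operatorname{int}Y_+$. Whenever $[0,e]$ is bounded, we replace the norm by the order unit norm, which is then equivalent to it.

**3.3. Lemma.** If $[0,e]$ is unbounded, then some closed convex order bounded set has a detached supremal.

Proof. By the uniform boundedness principle, some $f\in Y^*$ is unbounded from above on $[0,e]$. Choose $r_n\in[0,e/n]$ with $f(r_n)\ge1$. A minorant $d$ of a convex refinement satisfies $d\le e/n$ for all $n$, so $d\le0$. Apply Lemma 3.1 with any state $\omega$ and $w=e$. ∎

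**3.4. Lemma.** Suppose that $[0,e]$ is bounded, that $Y$ is not reflexive, and that $Y_+$ has a base or is regular. Then some closed convex order bounded set has a detached supremal.

Proof. Regard the elements of $Y^{**}$ as functions on the weak\* compact set $K$. By Remark 1.3, an element outside $Y$ is discontinuous. Hence it or its negative fails to be lower semicontinuous. The elements with this failure form a norm open set, since uniform limits preserve lower semicontinuity.

The Bishop–Phelps theorem [3] says that the functionals attaining their minimum on a nonempty closed bounded convex subset of a real Banach space are dense in the dual. Applied to $K\subset Y^*$, it gives $\zeta\in Y^{**}$ which is not lower semicontinuous on $K$ and attains its minimum at some $\omega\in K$. After subtracting a multiple of $e$ and scaling, we have

$$0\le\zeta\le1\ \text{ on }K,\qquad\zeta(\omega)=0.$$

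Then $\|2\zeta-e\|\le1$. By Goldstine's theorem, $\zeta$ lies in the weak\* closure of $[0,e]$.

There are $\psi\in K$ and $\theta>0$ such that $\psi$ lies in the weak\* closure of

$$L=\{\chi\in K:\zeta(\chi)\le\zeta(\psi)-\theta\}.$$

As in the proof of Eberlein's theorem, choose alternately $\psi_n\in L$ and $x_n\in[0,e]$ with

$$|\psi_n(x_k)-\psi(x_k)|<1/n\quad(k<n),$$

$$|\chi(x_n)-\zeta(\chi)|<1/n\quad(\chi=\omega,\psi,\psi_1,\dots,\psi_n).$$

Let $\bar\psi$ be a weak\* cluster point of $(\psi_n)$. Then $\bar\psi(x_k)=\psi(x_k)$ for all $k$.

If $\phi$ defines a base, (2) holds for $\nu=\phi$. If the cone is regular, (2) holds for $\nu=\|\cdot\|$. Indeed, the partial sums of the $d_i$ in (2) are weakly bounded, hence order bounded, hence convergent.

Apply Lemma 1.6 to $(x_n)$ with convex refinements, and put $r_n=z_n-s_n$. This sequence is convexly singular. It lies in $[-e,e]$, because $z_n,s_n\in[0,e]$. Also $\omega(z_n)\to0$ and $0\le\omega(s_n)\le\lim_k\omega(z_k)=0$, so $\omega(r_n)\to0$.

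Since $s_n$ is a minorant of $(z_k)$, for all $i$ and $n$ we have

$$\psi_i(s_n)\le\lim_k\psi_i(z_k)=\zeta(\psi_i)\le\zeta(\psi)-\theta.$$

Hence $\bar\psi(s_n)\le\zeta(\psi)-\theta$. On the other hand, $\bar\psi(z_n)=\psi(z_n)\to\zeta(\psi)$. Thus $\bar\psi(r_n)\ge\theta/2$ for large $n$, and Lemma 3.1 applies to a tail of $(r_n)$ with $w=e$. ∎

**3.5. Lemma.** Let $[0,e]$ be bounded and $(t_n)$ increasing. If $A=\overline{\operatorname{conv}}\{t_n\}$ has a maximal element $m$, then $t_n\to m$.

Proof. Write $m=\lim b_k$ with finite convex combinations $b_k=\sum_n\lambda_{kn}t_n$. Passing to a subsequence, assume that $\lambda_{kn}\to\lambda_n$ for each $n$. For fixed $N$, the points $\sum_n\lambda_{kn}t_{\max(n,N)}$ lie in $A$ and dominate $t_N$. They converge to $m+\sum_{n<N}\lambda_n(t_N-t_n)$, which equals $m$ by maximality. So $m\ge t_N$ for every $N$.

For each $k$ and all large $n$ we now have $0\le m-t_n\le m-b_k$. The monotonicity of the norm gives the assertion. ∎

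These lemmas determine when Lemma 1.9 and Proposition 1.15 of [7] extend together to convex sets.

**3.6. Theorem.** (Convex Sets.) For a solid cone in a Banach space, the following are equivalent:

(i) Order intervals are weakly compact.

(ii) For every closed convex $A$ bounded from above, $\operatorname{Sup}A=\operatorname{Max}A$, and this set is sup-stable.

(iii) For every nonempty closed convex order bounded $A$, we have $\emptyset\ne\operatorname{Sup}A\subset A$.

If the cone has a base, they are also equivalent to:

(iv) No closed convex order bounded set has a detached supremal.

Proof. Assume (i), and let $A\subset u-Y_+$ be closed and convex. If $y\in\overline{A-Y_+}$, the sets $A\cap[y-e/n,u]$ are nested, weakly compact, and nonempty by (1). A common point dominates $y$. Hence $A-Y_+$ is closed and $\operatorname{Sup}A=\operatorname{Max}A$. For $a\in A$, weak compactness and Zorn's lemma give a maximal element of $A\cap[a,u]$, and it is maximal in $A$. This proves (ii). Clearly (ii) implies (iii), and (iii) implies (iv).

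Assume (iv). By Lemma 3.3, order intervals are bounded. If the cone has a base, $Y$ is reflexive by Lemma 3.4, and (i) follows. If instead (iii) holds, the cone is regular by Lemma 3.5, and Lemma 3.4 again gives (i). ∎

Cone-convex sets allow one more construction, and for them no base has to be assumed.

**3.7. Lemma.** Let $[0,e]$ be bounded, and let $Y_0\ni e$ be a closed subspace with separable dual. Suppose that every state has infimum $0$ on the positive unit vectors of $Y_0$. Then some order bounded cone-convex set $A$ with $\operatorname{lin}A=\bar A$ has a detached supremal.

Proof. Choose states $\omega_1,\omega_2,\dots$ whose restrictions to $Y_0$ are norm dense among the restrictions of all states. Put $\omega=\sum_i2^{-i}\omega_i$ and

$$H=\{y\in Y_0:\omega(y)<0,\ \|y\|\le3\},\qquad A=\{y\in H:\|y\|\ge1\}.$$

If $y\in H\setminus A$, choose a positive unit vector $c\in Y_0$ with $2\omega(c)<-\omega(y)$. Then $y\le y+2c\in A$. So $A-Y_+=H-Y_+$. This set is convex and its closure contains $0$, while $0\notin\bar A$.

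Let $d\in Y_+\cap\overline{A-Y_+}$. By (1) there are $a_n\in A$ with $d\le c_n:=a_n+e/n$. The $c_n$ form a bounded sequence in $Y_0\cap Y_+$, and $\omega(c_n)<1/n$. Hence $\omega_i(c_n)\to0$ for each $i$. By density, $\chi(c_n)\to0$ for every state $\chi$. Thus $d=0$, and $0\in\operatorname{Sup}A$.

Finally, let $a\in\bar A$ and $0<t\le1$. The point $(1-t)a+t(2a/\|a\|-e)$ lies in $Y_0$, and $\omega$ is negative at it. Its norm differs by at most $t$ from $(1-t)\|a\|+2t$, which lies between $1+t$ and $3-t$. So the point belongs to $A$, and $a\in\operatorname{lin}A$. ∎

**3.8. Theorem.** (Cone-Convex Sets.) For a solid cone in a Banach space, the following are equivalent:

(i) The cone has a weakly compact base.

(ii) Inclusion $(*)$ holds for all cone-convex sets.

(iii) Inclusion $(*)$ holds for all order bounded cone-convex sets with $\operatorname{lin}A=\bar A$.

Proof. In view of Proposition 1.4, it suffices to derive (i) from (iii). Closed convex order bounded sets are among the sets in (iii), so $[0,e]$ is bounded by Lemma 3.3.

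Suppose that the cone is not regular. Differences along a suitable subsequence of a divergent, increasing, order bounded sequence give $d_n\in Y_+$ with $\inf\|d_n\|>0$ and order bounded partial sums. Then $\sum_n|f(d_n)|<\infty$ for all $f\in Y^*$. By Bessaga and Pełczyński [2], a sequence with this summability property and with norms bounded away from zero has a subsequence equivalent to the unit basis of $c_0$. The closed span $Y_0$ of this subsequence and $e$ has separable dual. Since $d_n/\|d_n\|\to0$ weakly, Lemma 3.7 contradicts (iii).

So the cone is regular, and $Y$ is reflexive by Lemma 3.4. Let $S$ be the set of positive unit vectors, and suppose that $0\in\overline{\operatorname{conv}}\,S$. Then $0\in\overline{\operatorname{conv}}\,S_0$ for a countable $S_0\subset S$. The closed span of $S_0$ and $e$ is separable and reflexive, so its dual is separable. Lemma 3.7 again contradicts (iii).

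Hence some $\phi\in Y^*$ satisfies $\inf_S\phi>0$. It defines a closed bounded base, which is weakly compact by reflexivity. ∎

Sup-stability alone can survive without regularity, but then all supremals of a set may be detached.

**3.9. Example.** Let $Y=R\times c_0$, $e=(1,0)$ and

$$Y_+=\{(t,x):t\ge p(x)\},\qquad p(x)=\|x^-\|_\infty+\Big(\sum_k4^{-k}x_k^2\Big)^{1/2}.$$

This cone is closed, pointed and solid. The interval $[0,e]$ is bounded, because $\|x\|_\infty\le p(x)+p(-x)$. If $c,c'\in Y_{++}$ and $c+c'\notin\operatorname{int}Y_+$, then $c'$ is a positive multiple of $c$. This follows from the equality case of the triangle inequality for the second term of $p$.

*Every set $A$ bounded from above has a sup-stable supremal set.* Indeed, put $D=\overline{A-Y_+}$ and let $a\in A$. Let $y$ be the last point of $D$ on the ray $a+R_+e$. Then $D$ does not meet $y+\operatorname{int}Y_+$. If $y$ is not maximal, take $c\in Y_{++}$ with $y+c\in D$, and let $y+\tau c$ be the last point of $D$ on $y+R_+c$. If $y+\tau c+c'\in D$ with $c'\in Y_{++}$, then $c'$ is a positive multiple of $c$, which is impossible. So $y+\tau c$ is maximal.

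Now let $t_n=\sum_{k\le n}(2^{-k},e_k)$, where $e_k$ are the unit vectors of $c_0$. This sequence is increasing, order bounded and divergent. By Lemma 3.5, $A=\overline{\operatorname{conv}}\{t_n\}$ has no maximal element. Thus $\operatorname{Sup}A$ is sup-stable and disjoint from the closed convex set $A$.

## 4. CONES WITHOUT A BASE

The norm of a Banach lattice is *$\sigma$-order continuous* if every decreasing sequence with infimum $0$ is norm null. In the next theorem the cone need not be solid.

**4.1. Theorem.** (Lattices.) In a Banach lattice, $(*)$ holds for all convex sets bounded from above if and only if the norm is $\sigma$-order continuous.

Proof. Here $\delta(y)=\|y^-\|$. Let the norm be $\sigma$-order continuous. Suppose that $A\subset u-Y_+$ is closed and convex and $0\in\operatorname{Sup}A\setminus A$. Choose $f\in Y^*$ with $f\ge3\theta>0$ on $A$, and $a_n\in A$ with $a_n^-\to0$. Put $\omega=|f|$. We may assume that $\omega(a_n^+)\ge2\theta$ for all $n$.

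After taking a quotient and completing, the seminorm $q(y)=\omega(|y|)$ yields an AL-space. Order intervals in an AL-space are weakly compact [10], and $0\le a_n^+\le u^+$. By Mazur's theorem, $(a_n^+)$ has a convex refinement $(z_n)$ with $\sum_nq(z_{n+1}-z_n)<\theta$.

The positive decreasing sequence $b_m=z_1\wedge\dots\wedge z_m$ satisfies

$$b_m\ge z_1-\sum_{n<m}|z_{n+1}-z_n|,$$

so $\omega(b_m)\ge\theta$. Hence $0$ is not its infimum, and it has a lower bound $d\in Y_{++}$. As $d\le z_n$ and $\operatorname{dist}(z_n,A)\to0$, we get $d\in\overline{A-Y_+}$. This is a contradiction.

Conversely, let $x_n$ decrease with infimum $0$ and $\|x_n\|\ge2\theta>0$. Fix $v\in Y_+$ with $\|v\|=\theta$. Since $v$ is not a lower bound, $w=(x_m-v)^-\ne0$ for some $m$. Put $r_n=(x_n-v)^+$ for $n\ge m$. This sequence decreases and $\|r_n\|\ge\theta$, so all its convex combinations have norm at least $\theta$. It is convexly singular because $0\le r_n\le x_n$.

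Since $r_m\wedge w=0$, we have $\delta(\lambda r_m-w)=\|w\|$ for all $\lambda\ge0$. Hence $w$ can be strictly separated from the cone $R_+r_m-Y_+$. This gives $\omega\in Y_+^*$ with $\omega(w)=1$ and $\omega(r_n)=0$ for $n\ge m$. Lemma 3.1 completes the proof. ∎

**4.2. Example.** The lattice $\ell_\infty/c_0$ is nonreflexive and its norm is an order unit norm. It is well known that this norm is $\sigma$-order continuous. To see it, lift a positive decreasing sequence with norms greater than $\theta>0$ to a positive decreasing sequence $x^n\in\ell_\infty$. Choose $k_1<k_2<\cdots$ with $x^n(k_n)>\theta$. Modulo $c_0$, the function equal to $\theta$ on $\{k_1,k_2,\dots\}$ and to $0$ elsewhere is a nonzero lower bound.

So condition (iv) of Theorem 3.6 holds in this space, although (i) fails.

A stronger property can be obtained by enlarging any given space.

**4.3. Theorem.** (Extension.) Let $E$ be a space with a closed, convex, pointed, solid cone, equipped with an order unit norm. There is a Banach space $Y$ with such a cone which contains $E$, induces its order and norm, and has the following property. Every supremal of every set $A\subset Y$ is the weak limit of a sequence in $A$. In particular, $(*)$ holds for all convex subsets of $Y$.

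Proof. We use a closing-off argument of length $\omega_1$, the first uncountable ordinal. Put $E_0=E$. Given $E_\alpha$ with state space $K_\alpha$, let $E_{\alpha+1}=\ell_\infty(K_\alpha)$ with the pointwise order. Identify $E_\alpha$ with its image under evaluation. This preserves the unit $e$, the order and the norm. At limit ordinals take unions, and put $Y=E_{\omega_1}$.

At each stage, $y+\varepsilon e\ge0$ for all $\varepsilon>0$ implies $y\ge0$, so the cone is closed for the order unit norm. Every sequence in $Y$ lies in some $E_{\alpha+1}$ with $\alpha<\omega_1$. In particular, $Y$ is complete.

Let $0\in\operatorname{Sup}A$. By (1), choose $a_n\in A$ with $c_n=a_n+e/n\ge0$. Suppose that a state $\psi$ of $Y$ satisfies $\psi(c_n)\ge\theta>0$ for all $n$ in an infinite set $M$. Choose $\alpha<\omega_1$ with all $c_n\in E_\alpha$, and define $d\in E_{\alpha+1}$ by

$$d(\chi)=\min\Big(1,\ \inf_{n\in M}\chi(c_n)\Big),\qquad\chi\in K_\alpha.$$

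Then $0\le d\le c_n$ for $n\in M$, so $d\in\overline{A-Y_+}$. But $d$ is positive at the restriction of $\psi$ to $E_\alpha$, contrary to the maximality of $0$.

Hence $\psi(c_n)\to0$ for every state $\psi$. The states span $Y^*$, so $a_n\to0$ weakly. ∎

**4.4. Remark.** No infinite-dimensional Banach space whose solid cone has a base has the property in Theorem 4.3. Indeed, let $\phi$ define a base. If the base is bounded, all but finitely many points of the set in Proposition 2.2 lie in a half-space $\{\phi\ge\theta\}$ with $\theta>0$, and $0$ is a supremal of these points. If it is unbounded, there are $f\in Y^*$ and $r_n\in Y_+$ with $f(r_n)\ge1$ and $\phi(r_n)\to0$. Then Lemma 3.1 applies with $\omega=\phi$.

For infinite-dimensional $E$, Theorem 2.3 shows that weak limits cannot be replaced by norm limits. By Theorem 3.6, a nonreflexive space $Y$ as in Theorem 4.3 also contains a nonempty closed convex order bounded set with no supremal at all.
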